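# A One-Line Proof of the VFDT Disagreement Bound

Claude

*Autonomous unpublished manuscript*

**Abstract**

The main theorem about the VFDT decision tree learner says that if each node is chosen wrongly with probability at most $\delta$, then the expected disagreement with the asymptotic batch tree is at most $\delta/p$, where $p$ is the leaf probability. We prove this in one line by counting visits to nodes. The proof needs no path lengths, no depth distribution and no series evaluation. It gives the same constant under a weaker assumption, since the leaf probability may vary between levels. The original proof takes the per-node guarantee as given. For completeness, we also give a split test that provably meets this guarantee, and show that the published tie-breaking rule does not.

**Keywords:** Data streams, decision trees, Hoeffding trees, disagreement, double counting

## 1. Introduction

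A learner that grows a decision tree from a data stream must commit to each test after finitely many examples. Some of these commitments will be wrong, and a large tree may contain many mistakes. However, most nodes of a large tree are visited by few examples. The useful question is therefore how much of the data the mistakes affect.

Hulten, Domingos and Spencer (2005, Theorem 1) answer this question for VFDT with the bound $\delta/p$, which first appeared in Domingos and Hulten (2000). Their proof has four steps:

1. Bound the error probability of a fixed example by $\delta$ times the shorter of its two path lengths.
2. Average over examples, grouping them by the depth of their leaf.
3. Show that this depth is geometrically distributed.
4. Evaluate $\sum_i i(1-p)^{i-1}$ by expanding it into a double series.

Quoting the mean of the geometric distribution shortens the last step, but leaves the other three in place.

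We observe that depth need not enter the argument. Each visit to a node costs at most $\delta$ in expected disagreement. A fraction $p$ of all visits are to leaves, and each example visits at most one leaf. These three facts give the theorem.

Section 2 contains the complete proof. Section 3, which that proof does not use, examines when a split test actually achieves its nominal error probability $\delta$. Section 4 discusses related work, and Section 5 concludes.

## 2. A General Bound on Disagreement

Fix a distribution over examples. Let $DT_*$ be the asymptotic batch tree, whose tests are chosen using the true values of the split evaluation function. Let $VFDT_\delta$ be the random tree learned from an infinite stream. The symbols $\Pr$ and $E$ refer to the randomness of this stream.

For a node $v$ of $DT_*$, let $P(v)$ be the probability that an example visits $v$. All sums below range over nodes of $DT_*$ with $P(v)>0$. There may be countably many, since all terms are nonnegative.

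Two nodes *agree* if they hold the same test, or if both are leaves predicting the same class. Two paths *differ* if their nodes fail to agree at some position. This covers paths of unequal length, because one of them then has a leaf where the other has a test.

**Definition 1** *The* intensional disagreement $\Delta_i(DT_1,DT_2)$ *is the probability that a random example's paths in the two trees differ.*

**Definition 2** *A node $v$ of $DT_*$ is a* first error *if $VFDT_\delta$ agrees with $DT_*$ at all proper ancestors of $v$, but not at $v$.*

The parameter $\delta$ is the error probability allowed at each node. We use it in the form

$$
\Pr(v\text{ is a first error})\le\delta\qquad\text{for every }v. \tag{1}
$$

Hulten et al. take as given, in their Equation 7, that the error probability at $v$ is at most $\delta$ *conditional* on agreement above $v$. Multiplying by the probability of that agreement gives (1), so we assume no more than they do.

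The *leaf probability* $p>0$ is the fraction of visits that are visits to leaves:

$$
p\sum_{v}P(v)=\sum_{v\text{ a leaf}}P(v). \tag{2}
$$

Hulten et al. assume this identity for each level separately, with the same $p$ on every level. Adding over levels gives (2), so here too we assume no more than they do.

**Theorem 1** *If $VFDT_\delta$ has per-node error probability $\delta$ in the sense of (1), and $DT_*$ has leaf probability $p$, then $E[\Delta_i(VFDT_\delta,DT_*)]\le\delta/p$.*

**Proof.** An example whose two paths differ visits a first error, so $\Delta_i$ is at most the sum of $P(v)$ over the first errors $v$. Take expectations, and use (1), then (2), then the fact that no example visits two leaves:

$$
E[\Delta_i(VFDT_\delta,DT_*)]\;\le\;\delta\sum_v P(v)\;=\;\frac{\delta}{p}\sum_{v\text{ a leaf}}P(v)\;\le\;\frac{\delta}{p}.\qquad\blacksquare
$$

Identical paths end in identical predictions. The same bound therefore holds for the *extensional* disagreement, the probability that the two trees predict different classes.

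The constant cannot be improved using only (1) and (2). Suppose $DT_*$ has $h\le1/\delta$ levels. Consider a learner that selects at most one level, each with probability $\delta$, and returns $DT_*$ with every node on that level altered. Every inequality in the proof is then an equality.

Equation 2 also widens the theorem's scope. The root is a leaf with probability 0 or 1, so if it counts as a level, only a one-node tree has the same positive leaf probability on every level. In contrast, *every* finite tree satisfies (2) for exactly one $p$, a weighted average of the leaf probabilities of its levels.

## 3. The Per-Node Guarantee in VFDT

We now look behind premise (1). Assume that the examples are independent and identically distributed (iid), with finitely many attributes, values and classes, and let $0<\delta<1$. Let the evaluation function $G$ be any continuous function of the joint probability table of an attribute and the class. Information gain and Gini gain both qualify.

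A node of $DT_*$ is a leaf if the class is almost surely constant there or no unused attribute remains. A leaf predicts its most probable class. Every other node tests the unused attribute with the largest $G$. We assume these maximizers are unique, so that $DT_*$ is well defined.

### 3.1 A High-Confidence Split Test

VFDT starts from a single leaf and routes each arriving example to a leaf of its current tree. Each leaf predicts the majority class of the $n$ examples it has received since its creation. It also records the number $n_{ijk}$ of these that have value $j$ of the unused attribute $X_i$ and class $k$. Let $K$ be the number of such counters, and set

$$
\epsilon_n=\sqrt{\frac{\ln\big(2Kn(n+1)/\delta\big)}{2n}}.
$$

Let $G^-(X_i)$ and $G^+(X_i)$ be the minimum and maximum of $G$ over all probability tables $(q_{jk})$ with $|q_{jk}-n_{ijk}/n|\le\epsilon_n$ for all $j,k$. We use the following test.

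> Split the leaf on an unused attribute $X_a$ as soon as the leaf has seen two classes and $G^-(X_a)>G^+(X_b)$ for every other unused attribute $X_b$.

Splits are permanent. In the limiting tree each leaf carries its eventual prediction, and a prediction that never settles counts as an error.

Bounding $G$ through bounds on the underlying probabilities is the idea of Hulten et al. (2005, Section 3.1). The test above departs from theirs in the form of these bounds, in dividing $\delta$ among all counters and sample sizes, and in never forcing a split on a tie.

### 3.2 Quality Guarantees

We use the inequality of Hoeffding (1963): the frequency of an event in $n$ iid trials differs from its probability by more than $\epsilon$ with probability at most $2e^{-2n\epsilon^2}$.

**Proposition 1** *With the test of Section 3.1, VFDT satisfies (1). Hence its expected disagreement with $DT_*$ is at most $\delta/p$.*

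**Proof.** A node $v$ can be a first error only if the learner creates it, at some finite time, with the correct tests above it. Condition on any history of the stream that ends at this moment. Later examples are independent of that history. Since $P(v)>0$, those that pass the tests leading to $v$ form an infinite iid sequence from the true distribution at $v$. We define the counts along this whole sequence, whether or not the learner has already split $v$.

If $v$ is a leaf of $DT_*$, then almost surely the learner never splits it and, by the strong law of large numbers, eventually predicts the correct class.

Suppose $v$ is internal. For each $n$, each frequency $n_{ijk}/n$ misses its true value by more than $\epsilon_n$ with probability at most $\delta/(Kn(n+1))$. These bounds sum to $\delta$ over the $K$ counters and all $n\ge1$. So with probability at least $1-\delta$, no frequency ever misses.

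In that case each interval $[G^-(X_i),G^+(X_i)]$ always contains the true $G(X_i)$, and only the best attribute can pass the test. Moreover, the tables defining the interval lie entrywise within $2\epsilon_n\to0$ of the true table, so by continuity the interval shrinks to $G(X_i)$. The best attribute is unique and two classes almost surely appear, so this attribute eventually does pass. $\blacksquare$

### 3.3 Ties

The published pseudo-code (Hulten et al., 2005, Table 3) also splits an impure leaf whenever its confidence radius, which tends to zero, falls below a tie threshold $\tau$. The next example shows that in Theorem 1, as in the original proof, $\delta$ must be an error probability that is actually achieved. It is not enough to supply it as an input to that pseudo-code.

**Proposition 2** *Run the published pseudo-code for information gain with any $\tau>0$ and $\delta<1/6$. There is a distribution, with a unique batch tree, for which the expected intensional disagreement exceeds $\delta/p$.*

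**Proof.** First let the class be a fair bit, and let there be two attributes, both equal to the class. The tie rule ensures that the root is almost surely split. Hence for some $N$ and one of the attributes, call it $B$, the root is split on $B$ within $N$ examples with probability greater than $0.4$.

Now flip $B$ independently in each example with probability $0.05/N$. The first $N$ examples are unchanged with probability at least $0.95$, so the root is still split on $B$ with probability greater than $0.35$.

The other attribute now has strictly larger gain, so $DT_*$ consists of a test on that attribute and two pure leaves. Thus $p=1/2$. A wrong root changes every path, so the expected disagreement exceeds $0.35>2\delta=\delta/p$. $\blacksquare$

## 4. Related Work

The bound $\delta/p$ and the two notions of disagreement are due to Domingos and Hulten (2000). Their argument, repeated by Hulten et al. (2005), is the only earlier proof of this bound that we know. Both their proof and ours are first-moment arguments. The simplification is to compare the total weight of the nodes directly with that of the leaves, which avoids finding the distribution of depth.

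Weighting nodes by the probability of reaching them is standard. The sum $\sum_v P(v)$ is the familiar expression for expected path length (see, for example, Li et al., 2019). The closest related result is that of De Rosa and Cesa-Bianchi (2017; see also De Rosa, 2016), whose proof, as we recall it, uses the same weights. They bound the probability that an example meets a substantially suboptimal split. Their learner tightens its confidence level with depth, and their bound does not involve $p$.

Rutkowski et al. (2013) and Matuszyk et al. (2013) pointed out that Hoeffding's inequality does not apply directly to nonlinear split criteria. Amoukou et al. (2026) stress that fixed-sample bounds fail under data-dependent stopping, and develop anytime-valid tests. Proposition 1 uses the standard remedy of a union bound over sample sizes, as De Rosa and Cesa-Bianchi also do, and we claim no novelty for that technique. Holmes et al. (2005) found that tie breaking is frequent in practice. Proposition 2 applies the usual argument from two nearly indistinguishable distributions to show its effect on the guarantee.

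## 5. Conclusion

The VFDT disagreement bound follows from charging $\delta$ to each node visit and noting that a fraction $p$ of the visits are to leaves. This argument gives the original constant, applies to any learner with a per-node guarantee, and does not require the leaf probability to be constant across levels.
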